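# Local Convergence of Sequential Quadratic Programming with Complementarity Constraints without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential quadratic programming with complementarity constraints (SQPCC) solves a mathematical program with complementarity constraints (MPCC) through quadratic subproblems that keep the complementarity structure (QPCCs). Nurkanović recently showed that, under MPCC–LICQ and a strong second-order condition, at least one sequence of subproblem solutions converges locally to an S-stationary point. Weaker constraint qualifications and convergence to B-stationary points were left open. We address both questions. With a dual stabilization term in the QPCC, the ordinary second-order sufficient condition at one S-multiplier is enough, and no constraint qualification is needed. Every sequence of subproblem stationary points within a fixed step radius converges, however the branches change. The admissible Hessian error is larger than before, and its bound is sharp. With exact Hessians the rate is superlinear. It is quadratic if the multiplier is unique or upper-level strict complementarity holds, but an example shows that in general it has no order above one. At B-stationary points that are not S-stationary, the basic method can be repelled even if every QPCC is solved globally. One additional quadratic program per iteration gives quadratic convergence to such points under a branchwise second-order condition, again without a constraint qualification.

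**Keywords:** MPCC, sequential quadratic programming, stabilization, B-stationarity, degenerate constraints.

## 1 Introduction

We consider Newton-type methods for the mathematical program with complementarity constraints (MPCC)

$$
\min_{w\in\mathbb R^n} f(w)\quad\text{s.t.}\quad h(w)=0,\quad g(w)\le 0,\quad 0\le G(w)\perp H(w)\ge 0, \tag{1}
$$

where $h$, $g$, $G$ and $H$ have $m_h$, $m_g$, $m$ and $m$ components. Throughout, all functions have Lipschitz continuous second derivatives near a reference point $\bar w$. Choosing which of $G_i$ and $H_i$ vanishes in each pair turns (1) into a nonlinear program (NLP), called a branch. Several branches may meet at $\bar w$, and each has its own set of Lagrange multipliers [17, 21].

Sequential quadratic programming (SQP) has been adapted to (1) in several ways. It can be applied to a branch selected from the current iterate [17, Theorem 6.4.3] or to an NLP reformulation [6]. One can also identify the active constraints first and then take Newton steps [12]. The SQPCC method of Scholtes [22] leaves the choice of branch to the subproblem, which is a quadratic program with complementarity constraints (QPCC). Benko and Gfrerer [3] proved M-stationarity of the limit points of a globalized method of this kind.

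The strongest local result for SQPCC that we know is due to Nurkanović [20, Theorem 5.1]. It assumes the MPCC linear independence constraint qualification (MPCC–LICQ) and the strong second-order sufficient condition (MPCC–SSOSC). It also requires Hessian errors below $1/(3\gamma)$, where $\gamma$ is a Lipschitz constant of the solution maps of the perturbed branches. The conclusion is that some sequence of S-stationary points of the QPCCs converges, linearly, superlinearly or quadratically according to the Hessian error. Section 6 of [20] proposes weakening the constraint qualification by regularizing the QPCCs, and raises the question of convergence to B-stationary points.

For NLPs, the appropriate regularization is Wright's stabilized SQP method [23]. After work by Hager [8] and Fischer [5], Fernández and Solodov [4] proved its fast local convergence under the second-order sufficient condition (SOSC) alone. Hang and Sarabi [10] recently extended this result to convex piecewise linear-quadratic composite problems, and Wu, Wang and Hu [24] studied the primal rate.

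This theory can be applied to one fixed branch of (1), or to an NLP reformulation at an S-stationary point. It does not cover QPCC subproblems, because it relies on the primal-dual step being bounded by a multiple of the current error. When the QPCC changes branch, the multiplier moves to a different polyhedron, and this bound fails (Example 5.2). We instead treat the multiplier updates as perturbed projections onto finitely many polyhedra, taken in arbitrary order. The idea comes from the theory of unrestricted projection methods [1, 2].

### 1.1 Contributions

1. Theorem 5.1 proves local convergence of stabilized SQPCC under the MPCC–SOSC at a single S-multiplier. It uses no constraint qualification, strict complementarity or active-set identification. It covers every choice of weakly stationary subproblem solutions within a fixed radius.
2. The Hessian error may have any bound below $a/2$, where $a$ is the least curvature of the Lagrangian on the critical cone. This threshold is sharp, whereas $1/(3\gamma)\le a/3$ (Remark 5.1). Theorem 5.2 gives the same improvement for the unmodified method, under assumptions weaker than those of [20, Theorem 5.1].
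3. Example 5.2 shows that the superlinear rate in Theorem 5.1 cannot be raised to any order above one, even when each QPCC has exactly one S-stationary point.
4. Example 5.3 shows that exact-Hessian SQPCC with globally solved subproblems can be repelled from a B-stationary strict minimizer. Theorem 5.3 obtains quadratic convergence to B-stationary points by adding one quadratic program (QP) per iteration. It needs no constraint qualification and no accurate initial multiplier.

### 1.2 Outline

Section 2 gives a stability estimate for NLPs, and Section 3 uses it to analyze one stabilized SQP step. Section 4 collects the MPCC notions. The convergence theorems and examples are in Section 5, and Section 6 concludes.

### 1.3 Notation

Norms are Euclidean or the induced matrix norms. For a closed convex set $S$, we write $\Pi_S$ for the projection, and $T_S(v)$ and $N_S(v)$ for the tangent and normal cones. The Jacobian of a map $c$ is $\nabla c^\top$. The letter $K$ denotes a positive constant that may change from line to line. It depends on the problem and on the constants fixed in the statement at hand, but never on the iterate or the step. The same applies to $O(\cdot)$.

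## 2 Preliminaries on nonlinear programming

### 2.1 Multipliers and the critical cone

In Sections 2 and 3 we fix an index set $E$ and a feasible point $\bar w$ of the NLP

$$
\min_w f(w)\quad\text{s.t.}\quad c(w)\in P:=\{v\mid v_j=0\ (j\in E),\ v_j\le0\ (j\notin E)\}. \tag{2}
$$

Here $f$ and $c$ have the smoothness stated after (1). We write

$$
\mathcal L(w,y)=f(w)+y^\top c(w),\qquad \bar c=c(\bar w),\qquad \bar J=\nabla c(\bar w)^\top,\qquad Q(y)=\nabla^2_{ww}\mathcal L(\bar w,y).
$$

The multiplier set, assumed nonempty, and the critical cone are

$$
\Lambda_P=\{y\in N_P(\bar c)\mid\nabla_w\mathcal L(\bar w,y)=0\},\qquad
\mathcal C_P=\{x\mid \bar Jx\in T_P(\bar c),\ \nabla f(\bar w)^\top x\le0\}.
$$

The SOSC holds at $\hat y\in\Lambda_P$ if $x^\top Q(\hat y)x>0$ for all $x\in\mathcal C_P\setminus\{0\}$.

For $v\in P$, the cone $N_P(v)$ consists of all $y$ with $y_j\ge0$ for $j\notin E$ and $y_jv_j=0$ for all $j$. Thus there are finitely many such cones, and $N_P(v)\subseteq N_P(\bar c)$ when $v$ is near $\bar c$. For $y\in N_P(v)$ and $\hat y\in N_P(\bar c)$ we have

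$$
(y-\hat y)^\top(v-\bar c)\ \ge\ -\hat y^\top(v-\bar c)\ \ge\ 0. \tag{3}
$$

Hoffman's lemma [11] states that the distance to the solution set of a fixed consistent system of linear equations and inequalities is at most a constant times the violation of the system. In particular,

$$
\operatorname{dist}(x,\mathcal C_P)\le K\big(\operatorname{dist}(\bar Jx,T_P(\bar c))+\max\{\nabla f(\bar w)^\top x,0\}\big). \tag{4}
$$

Let $\mathcal M_P(b,\beta)$ be the set of symmetric matrices $A$ with $\|A\|\le\beta$ and $x^\top Ax\ge b\|x\|^2$ for all $x\in\mathcal C_P$. Splitting any $x\in\mathbb R^n$ into $\Pi_{\mathcal C_P}(x)$ and the orthogonal remainder gives

$$
x^\top Ax\ge b\|x\|^2-(b+3\beta)\|x\|\operatorname{dist}(x,\mathcal C_P)\qquad\text{for } A\in\mathcal M_P(b,\beta). \tag{5}
$$

### 2.2 Stability of solutions

Upper Lipschitz stability under the SOSC is classical [9, 13]. We need a version with the explicit leading constant $1/b$.

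**Lemma 2.1 (Stability).** *For $b,\beta,R>0$ there are $\delta,K>0$ with the following property. Let $A\in\mathcal M_P(b,\beta)$, $\|y\|\le R$ and $\|x\|,\|p\|,\|q\|\le\delta$, and suppose that*

$$
\nabla_w\mathcal L(\bar w,y)+Ax=p,\qquad v:=\bar c+\bar Jx+q\in P,\qquad y\in N_P(v).
$$

*Then $\|x\|\le\|p\|/b+K\|q\|$ and $\operatorname{dist}(y,\Lambda_P)\le K(\|p\|+\|q\|)$.*

*Proof.* Take $\delta$ so small that $N_P(v)\subseteq N_P(\bar c)$. The image of $N_P(v)$ under the affine map $\nabla_w\mathcal L(\bar w,\cdot)$ is one of finitely many polyhedra. It contains $p-Ax$, whose norm is at most $(1+\beta)\delta$. For small $\delta$ it must therefore contain $0$. Hoffman's lemma then yields $\hat y\in N_P(v)\cap\Lambda_P$ with

$$
\|y-\hat y\|\le K(\|p\|+\|x\|). \tag{6}
$$

Both $y$ and $\hat y$ are orthogonal to $v$ and to $\bar c$, and hence to $\bar Jx+q\in T_P(\bar c)$. It follows that $\nabla f(\bar w)^\top x=-\hat y^\top\bar Jx=\hat y^\top q$. So (4) gives $\operatorname{dist}(x,\mathcal C_P)\le K\|q\|$.

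Next, $\bar J^\top(y-\hat y)=p-Ax$. We multiply this identity by $x$ and use (5) and (6):

$$
b\|x\|^2-K\|x\|\|q\|\le x^\top Ax=p^\top x+(y-\hat y)^\top q\le\|p\|\|x\|+K(\|p\|+\|x\|)\|q\|.
$$

If $\|p\|\ge b\|x\|$, the first claim is immediate. Otherwise $\|p\|+\|x\|\le(1+b)\|x\|$, and it follows on dividing by $\|x\|$. The second claim follows from the first and (6). ∎

The residual of the optimality system of (2) is

$$
\rho_P(w,y)=\big\|\big(\nabla_w\mathcal L(w,y),\ c(w)-\Pi_P(c(w)+y)\big)\big\|.
$$

It is locally Lipschitz and vanishes on $\{\bar w\}\times\Lambda_P$. Hence, for $w$ near $\bar w$ and bounded $y$,

$$
\rho_P(w,y)\le K\big(\|w-\bar w\|+\operatorname{dist}(y,\Lambda_P)\big). \tag{7}
$$

The converse is a known error bound [9, 5], which we derive for completeness.

**Corollary 2.1 (Error bound).** *If the SOSC holds at $\hat y\in\Lambda_P$, then there is $\tau\ge1$ such that $\|w-\bar w\|+\operatorname{dist}(y,\Lambda_P)\le\tau\rho_P(w,y)$ for all $(w,y)$ near $(\bar w,\hat y)$.*

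*Proof.* Put $x=w-\bar w$, $v=\Pi_P(c(w)+y)$ and $y'=y+c(w)-v$. Then $y'\in N_P(v)$ and $\|y'-y\|\le\rho_P(w,y)$. Apply Lemma 2.1 to $(x,y')$ with $A=Q(y')$. By Taylor's theorem, the corresponding $p$ and $q$ are $O(\rho_P(w,y)+\|x\|^2)$. For small $x$ the quadratic term can be absorbed. ∎

## 3 Stabilized sequential quadratic programming

### 3.1 Method statement

Given a point $(w,y)$, a symmetric matrix $B$ and a parameter $\sigma>0$, the stabilized subproblem [23] can be written as

$$
\begin{aligned}
\min_{d,s}\quad&\varphi(d,s):=\nabla f(w)^\top d+\tfrac12d^\top Bd+y^\top s+\tfrac1{2\sigma}\|s\|^2\\
\text{s.t.}\quad&v:=c(w)+\nabla c(w)^\top d-s\in P.
\end{aligned} \tag{8}
$$

For $\sigma=0$ we fix $s=0$ and drop the terms in $s$, which gives the usual SQP subproblem. In both cases the optimality conditions are

$$
\nabla_w\mathcal L(w,y^+)+Bd=0,\qquad s=\sigma(y^+-y),\qquad v\in P,\qquad y^+\in N_P(v). \tag{9}
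$$

We call a solution $(d,s,y^+)$ of (9) a *$P$-step*, and we call $\|(d,s)\|$ its *length*. We write $e=w-\bar w$ and $e^+=e+d$.

### 3.2 Local estimates for one step

None of the following estimates assumes that $y$ is close to $\Lambda_P$. This is what will allow $P$ to change between iterations.

**Lemma 3.1 (Primal estimate).** *For $b,\beta,R>0$ there are $\delta,K>0$ with the following property. Let $B\in\mathcal M_P(b,\beta)$, $\sigma\ge0$ and $\|e\|\le\delta$. Then every $P$-step of length at most $\delta$ with $\|y^+\|\le R$ satisfies*

$$
\|e^+\|\le\frac{\chi}{b}\|e\|+K(\|e\|^2+\|s\|),\qquad
\operatorname{dist}(y^+,\Lambda_P)\le K(\chi\|e\|+\|e\|^2+\|s\|),
$$

*where $\chi=\|B-Q(y^+)\|$.*

*Proof.* Define $p$ and $q_0$ by

$$
\nabla_w\mathcal L(\bar w,y^+)+Be^+=p,\qquad v=\bar c+\bar Je^++q_0-s. \tag{10}
$$

By (9),

$$
p=\nabla_w\mathcal L(\bar w,y^+)-\nabla_w\mathcal L(w,y^+)+Be,\qquad
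q_0=c(w)-\bar c-\bar Je+(\nabla c(w)^\top-\bar J)d.
$$

Thus $\|p\|\le\chi\|e\|+K\|e\|^2$ and $\|q_0\|\le K\|e\|(\|e\|+\|d\|)$. Lemma 2.1, with $x=e^+$, $A=B$ and $q=q_0-s$, first gives $\|e^+\|\le K(\|e\|+\|s\|)$. The same bound then holds for $d$, so that

$$
\|p\|\le\chi\|e\|+K\|e\|^2,\qquad\|q_0\|\le K\|e\|(\|e\|+\|s\|). \tag{11}
$$

Inserting (11) into the estimates of Lemma 2.1 proves both claims. ∎

**Lemma 3.2 (Growth of the model).** *For $b,\beta,R>0$ there are $\delta,K>0$ with the following property. Let $B\in\mathcal M_P(b,\beta)$ and $\|e\|\le\delta$, and let $(d,s)$ be feasible for (8) with $\|(d,s)\|\le\delta$. Let $\hat y\in\Lambda_P$ with $\|\hat y\|\le R$, and put $\theta=-\hat y^\top(v-\bar c)\ge0$. Then*

$$
d^\top Bd+\theta\ge\tfrac b2\|d\|^2-K(\|s\|^2+\|e\|^2), \tag{12}
$$

$$
\nabla f(w)^\top d+\tfrac12d^\top Bd\ge\tfrac b4\|d\|^2-K(\|s\|+\|e\|). \tag{13}
$$

*Proof.* We have $\bar Jd=v-\bar c+O(\|s\|+\|e\|)$, and hence

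$$
\nabla f(\bar w)^\top d=-\hat y^\top\bar Jd=\theta+O(\|s\|+\|e\|).
$$

Since $v-\bar c\in T_P(\bar c)$, (4) and (5) give $d^\top Bd\ge b\|d\|^2-K\|d\|(\theta+\|s\|+\|e\|)$. Choose $\delta$ with $K\delta\le1$. Young's inequality then gives (12). Adding half of (12) to $\nabla f(w)^\top d\ge\theta/2-K(\|s\|+\|e\|)$ gives (13). ∎

**Proposition 3.1 (One stabilized step).** *Let $b,\beta,R,\tau>0$, and let $\Lambda_P$ contain a point of norm at most $R$. There are $\Delta_0,\bar\sigma,K>0$ such that the following holds whenever*

$$
B\in\mathcal M_P(b,\beta),\qquad\|y\|\le R,\qquad0<\sigma\le\bar\sigma,\qquad\|e\|\le\tau\sigma.
$$

*Take any $P$-step of length at most $\Delta_0$, and put $\ell=\|y^+-y\|$, $t=\operatorname{dist}(y,\Lambda_P)$ and $\chi_0=\|B-Q(y)\|$. Then:*

*(a) $\|y^+-\hat y\|^2+\ell^2\le\|y-\hat y\|^2+K\sigma$ for all $\hat y\in\Lambda_P$ with $\|\hat y\|\le R$.*

*(b) $\|e^+\|\le(\chi_0/b)\|e\|+K\sigma(\sigma+\ell)$ and $\operatorname{dist}(y^+,\Lambda_P)\le K\chi_0\|e\|+K\sigma(\sigma+\ell)$.*

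*(c) $\ell\le K(t+\sigma+\chi_0\sqrt\sigma)$.*

*Such steps exist, in the following sense.*

*(d) For each $\Delta\in(0,\Delta_0]$, after reducing $\bar\sigma$, problem (8) restricted to $\|(d,s)\|\le\Delta$ has a minimizer, and all its minimizers satisfy $\|(d,s)\|<\Delta$.*

*Proof.* (a) Write $v-\bar c=\nabla c(w)^\top(e+d)-s+r$, where $\|r\|\le K\|e\|^2$. By (9),

$$
\nabla c(w)(y^+-\hat y)=-Bd-\nabla_w\mathcal L(w,\hat y),\qquad\text{and}\qquad\|\nabla_w\mathcal L(w,\hat y)\|\le K\|e\|.
$$

By (3), $\theta\le(y^+-\hat y)^\top(v-\bar c)$. Substituting the two identities gives

$$
\theta+d^\top Bd+(y^+-\hat y)^\top s\le K\|e\|(\|e\|+\|d\|)+K\|y^+-\hat y\|\|e\|^2.
$$

With (12) and Young's inequality, this becomes

$$
(y^+-\hat y)^\top s\le K\|s\|^2+K\|e\|^2(1+\|y^+-\hat y\|).
$$

The left side equals $\frac\sigma2(\|y^+-\hat y\|^2+\ell^2-\|y-\hat y\|^2)$. Since $\|s\|=\sigma\ell$ and $\|e\|\le\tau\sigma$, we obtain

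$$
\|y^+-\hat y\|^2+\ell^2\le\|y-\hat y\|^2+K\sigma\big(1+\ell^2+\|y^+-\hat y\|\big).
$$

No bound on $y^+$ has been used so far. If $K\bar\sigma\le1/2$, this inequality bounds $\ell$ and $\|y^+\|$ in terms of $R$, and (a) follows.

(b) Since $y^+$ is bounded, Lemma 3.1 applies. Insert $\chi\le\chi_0+K\ell$, $\|s\|=\sigma\ell$ and $\|e\|\le\tau\sigma$.

(c) Let $\hat y=\Pi_{\Lambda_P}(y)$. By (10), $\bar J^\top(y^+-\hat y)=p-Be^+$. Therefore (3) gives

$$
\sigma(\ell^2-t\ell)\le(y^+-\hat y)^\top s\le(p-Be^+)^\top e^++(y^+-\hat y)^\top q_0.
$$

By (11) and (b), $\|p\|+\|e^+\|\le K\sigma(\chi_0+\sigma+\ell)$ and $\|q_0\|\le K\sigma^2$. Hence

$$
\ell^2\le t\ell+K\sigma(\chi_0+\sigma+\ell)^2+K\sigma(t+\ell).
$$

For small $\bar\sigma$, Young's inequality yields $\ell^2\le K(t^2+\sigma^2+\sigma\chi_0^2)$.

(d) The point $(0,c(w)-\bar c)$ is feasible. Its norm and its objective value are at most $K\sigma$. If $(d,s)$ is feasible with $\|(d,s)\|=\Delta$, and $\sigma\le1/b$, then (13) gives

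$$
\varphi(d,s)\ge\tfrac b4\|d\|^2+\tfrac1{4\sigma}\|s\|^2-K\sigma\ge\tfrac b4\Delta^2-K\sigma.
$$

A minimizer exists by compactness. For small $\sigma$, it cannot lie on the sphere. ∎

Up to the error $K\sigma$, part (a) is the inequality satisfied by the projection of $y$ onto $\Lambda_P$.

## 4 Mathematical programs with complementarity constraints

Put $c=(h,g,-G,-H)$ and $y=(\lambda,\mu,\xi,\nu)$, so that $\mathcal L$ is the MPCC–Lagrangian. A *piece* is a cone $P$ as in (2) whose index set $E$ contains all indices of $h$, no index of $g$, and at least one index of each pair $(G_i,H_i)$. A piece is a *branch* if $E$ contains exactly one index of each pair. Every piece is contained in a branch. If $D$ is the union of the branches, the constraints of (1) read $c(w)\in D$.

### 4.1 First-order optimality conditions

Let $\bar w$ be feasible, and let $\mathcal P$ be the set of pieces containing $\bar c$. The other pieces have positive distance from $\bar c$. Define

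$$
\Lambda_{\mathrm W}=\bigcup_{P\in\mathcal P}\Lambda_P,\qquad\Lambda_{\mathrm S}=\bigcap_{P\in\mathcal P}\Lambda_P.
$$

Call $i$ biactive if $G_i(\bar w)=H_i(\bar w)=0$. At biactive indices, $\xi_i$ and $\nu_i$ have no sign restriction in $\Lambda_{\mathrm W}$, and both are nonnegative in $\Lambda_{\mathrm S}$. The usual stationarity concepts [21, 20] thus take the following form. The point $\bar w$ is

- *weakly stationary* if $\Lambda_{\mathrm W}\ne\emptyset$;
- *B-stationary* if $\Lambda_P\ne\emptyset$ for every branch $P\in\mathcal P$;
- *S-stationary* if $\Lambda_{\mathrm S}\ne\emptyset$.

MPCC–LICQ means that the gradients $\nabla c_j(\bar w)$ with $\bar c_j=0$ are linearly independent. It implies that $\Lambda_{\mathrm W}$ has at most one element. Upper-level strict complementarity (ULSC) holds at $\bar y\in\Lambda_{\mathrm S}$ if $\bar\xi_i,\bar\nu_i>0$ at all biactive indices.

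For $z=(w,y)$, let $\rho(z)$ be the minimum of $\rho_P(z)$ over all pieces. This minimum requires no enumeration, because

$$
\begin{aligned}
\rho(z)^2={}&\|\nabla_w\mathcal L\|^2+\|h\|^2+\|\min(-g,\mu)\|^2\\
&+\sum_{i=1}^m\min\big\{G_i^2+\min(H_i,\nu_i)^2,\ H_i^2+\min(G_i,\xi_i)^2,\ G_i^2+H_i^2\big\}.
\end{aligned}
$$

### 4.2 Second-order optimality conditions

The MPCC critical cone is $\mathcal C=\bigcup_{P\in\mathcal P}\mathcal C_P$. The union is unchanged if it is taken over branches only.

**Definition 4.1 (MPCC–SOSC).** The MPCC–SOSC holds at $\bar y\in\Lambda_{\mathrm S}$ with modulus $a>0$ if $x^\top Q(\bar y)x\ge a\|x\|^2$ for all $x\in\mathcal C$.

The MPCC–SSOSC of [20] requires positivity on a larger cone, so it implies this condition. Under the MPCC–SOSC, Corollary 2.1 applies to every $P\in\mathcal P$. For $P\notin\mathcal P$, the residual $\rho_P(z)\ge\operatorname{dist}(c(w),P)$ stays away from zero. Together with (7), this gives, for $z$ near $\bar z=(\bar w,\bar y)$,

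$$
K^{-1}\rho(z)\le\|w-\bar w\|+\operatorname{dist}(y,\Lambda_{\mathrm W})\le\tau\rho(z). \tag{14}
$$

## 5 Stabilized SQP with complementarity constraints

### 5.1 Method statement

Replacing $P$ by $D$ in (8) gives the QPCC

$$
\begin{aligned}
\min_{d,s}\quad&\nabla f(w)^\top d+\tfrac12d^\top Bd+y^\top s+\tfrac1{2\sigma}\|s\|^2\\
\text{s.t.}\quad&c(w)+\nabla c(w)^\top d-s\in D.
\end{aligned} \tag{15}
$$

For $\sigma=0$ this is the subproblem of [22, 20], and we call the resulting iteration the *basic method*.

The weakly stationary points of (15), with their multipliers, are exactly the $P$-steps for the various pieces $P$. A local minimizer gives a $P$-step for every branch containing $v$, since the constraints of each branch are linear. If $\sigma>0$, the multiplier equals $y+s/\sigma$ on all these branches. Local minimizers of (15) are then automatically S-stationary.

**Stabilized SQPCC.** Fix a radius $\Delta>0$. At $z^k=(w^k,y^k)$, compute $\rho_k=\rho(z^k)$ and stop if $\rho_k=0$. Otherwise, consider (15) with data $(w,y,B,\sigma)=(w^k,y^k,B^k,\rho_k)$. Take any piece $P_k$ and any $P_k$-step $(d^k,s^k,y^{k+1})$ of length at most $\Delta$. Set $w^{k+1}=w^k+d^k$.

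The radius only excludes distant stationary points of the nonconvex subproblem. It does not shrink with $k$. The next example shows why some regularization is needed.

**Example 5.1.** Consider

$$
\min_{w\in\mathbb R}\ w^2\quad\text{s.t.}\quad-w-w^2\le0,\quad0\le w\perp w\ge0.
$$

At $\bar w=0$ we have $\Lambda_{\mathrm S}=\{0\}$ and $Q(0)=2$. At any $w\ne0$, the linearized complementarity constraint forces $d=-w$. The linearized inequality then reads $w^2\le0$. So the basic method is undefined at every $w\ne0$, while Theorem 5.1 below applies.

In particular, uniqueness of the S-multiplier cannot replace MPCC–LICQ for the basic method. This uniqueness is what the condition MPCC–SMFCQ amounts to as it is defined in [20], where such a replacement is suggested in a remark.

### 5.2 Local convergence to S-stationary points

We use the $\kappa$-condition of [20]: the matrices $B^k$ are symmetric, and

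$$
\|B^k-\nabla^2_{ww}\mathcal L(z^k)\|\le\kappa^k\le\bar\kappa. \tag{16}
$$

They need not be positive definite.

**Theorem 5.1 (Convergence without constraint qualifications).** *Let the MPCC–SOSC hold at $\bar y\in\Lambda_{\mathrm S}$ with modulus $a$, and let*

$$
0\le\bar\kappa<\frac a2,\qquad\frac{\bar\kappa}{a-\bar\kappa}<\alpha<1.
$$

*There are $\Delta,\varepsilon,K>0$ such that every run of stabilized SQPCC with $\|z^0-\bar z\|\le\varepsilon$ and (16) has the following properties.*

*(i) If $\rho_k=0$, then $w^k=\bar w$. If $\rho_k>0$, the QPCC has an S-stationary point of length less than $\Delta$, so the run can be continued.*

*(ii) The estimate (14) holds at every iterate, and $\rho_k\le K\alpha^k\rho_0$. An infinite run converges to $(\bar w,y^*)$ for some $y^*\in\Lambda_{\mathrm W}$.*

*(iii) With $t_k=\operatorname{dist}(y^k,\Lambda_{P_k})$, we have*

$$
\rho_{k+1}\le K(\kappa^k+\rho_k+t_k)\,\rho_k,\qquad\sum_kt_k^2<\infty. \tag{17}
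$$

*In particular, $\rho_k\to0$ Q-superlinearly if $\kappa^k\to0$.*

*(iv) We have $t_k\le K\rho_k$ whenever $P_k=P_{k-1}$. The same bound holds for all $k$ if $\Lambda_{\mathrm W}$ and $\Lambda_{\mathrm S}$ coincide near $\bar y$, as they do under MPCC–LICQ and under ULSC. If $\bar\kappa=0$, all such iterations satisfy $\rho_{k+1}\le K\rho_k^2$.*

*Proof.* Part I treats a single iteration. Part II shows that the iterates stay near $\bar z$. Part III derives the rates, and Part IV proves convergence of the multipliers.

**Part I.** Choose $b$ with $\bar\kappa/\alpha<b<a-\bar\kappa$. Put $\beta=\|Q(\bar y)\|+\bar\kappa+1$ and $R=\|\bar y\|+1$, and take $\tau$ from (14). Since $\mathcal P$ is finite, Proposition 3.1 holds with common constants for all $P\in\mathcal P$.

We choose $\Delta\le\Delta_0$, then $\bar\sigma$ as in Proposition 3.1(d), and then $\delta_0\le1$, so that $\|z^k-\bar z\|\le\delta_0$ has the following consequences:

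- (14) holds at $z^k$, and $\rho_k\le\bar\sigma$;
- $B^k\in\mathcal M_P(b,\beta)$ for all $P\in\mathcal P$;
- if $\|(d,s)\|\le\Delta$ and the corresponding $v$ lies in a piece $P$, then $P\in\mathcal P$ and $N_P(v)\subseteq N_P(\bar c)$.

Let $z^k$ be such a point. If $\rho_k=0$, then $w^k=\bar w$ by (14). Otherwise, minimize (15) over the ball $\|(d,s)\|\le\Delta$. By Proposition 3.1(d), a minimizer exists and lies in the interior of the ball. It is thus a local minimizer of (15), and so it is S-stationary. This proves (i) at $z^k$.

Now take any admissible step. Write $e^k=w^k-\bar w$ and $\ell_k=\|y^{k+1}-y^k\|$. By (16), $\chi_0\le\kappa^k+K\rho_k$. Moreover, $\bar y\in\Lambda_{P_k}$ whichever piece was chosen. Proposition 3.1(a), (b) and (7) give

$$
\|y^{k+1}-\bar y\|^2+\ell_k^2\le\|y^k-\bar y\|^2+K\rho_k, \tag{18}
$$

$$
\|e^{k+1}\|\le\frac{\kappa^k}{b}\|e^k\|+K\rho_k(\rho_k+\ell_k), \tag{19}
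$$

$$
\rho_{k+1}\le K\kappa^k\|e^k\|+K\rho_k(\rho_k+\ell_k). \tag{20}
$$

**Part II.** Fix a constant $K_1$ that is valid in (18)–(20). Choose $\eta>0$ with $\bar\kappa/b+\eta K_1\bar\kappa\le\alpha$, and put $V_k=\|e^k\|+\eta\rho_k$. By (19) and (20),

$$
V_{k+1}\le\alpha\|e^k\|+K_1(1+\eta)(\rho_k+\ell_k)\rho_k.
$$

If $\|z^k-\bar z\|\le\delta\le\delta_0$, then $\rho_k\le K\delta$ by (14), and $\ell_k\le K\sqrt\delta$ by (18). Fix $\delta$ so small that these bounds imply $K_1(1+\eta)(\rho_k+\ell_k)\le\alpha\eta$. Then $V_{k+1}\le\alpha V_k$.

Suppose that $z^0,\dots,z^k$ lie within distance $\delta$ of $\bar z$. Then $V_j\le\alpha^jV_0$ for $j\le k+1$. In particular, $\|e^{k+1}\|\le V_0$. Summing (18) gives

$$
\|y^{k+1}-\bar y\|^2+\sum_{j=0}^k\ell_j^2\le\|y^0-\bar y\|^2+\frac{K_1V_0}{\eta(1-\alpha)}. \tag{21}
$$

We have $V_0\le(\tau+\eta)\rho_0\le K\varepsilon$. Hence a sufficiently small $\varepsilon$, independent of $k$, ensures $\|z^{k+1}-\bar z\|\le\delta$.

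By induction, all iterates stay in this ball. This proves (i), the estimates in (ii), and

$$
\sum_k\rho_k<\infty,\qquad\sum_k\ell_k^2<\infty.
$$

**Part III.** Proposition 3.1(c) gives $\ell_k\le K(t_k+\rho_k+\kappa^k)$. Inserting this and $\|e^k\|\le\tau\rho_k$ into (20) proves the first inequality in (17). Proposition 3.1(b) gives

$$
t_k\le\ell_k+\operatorname{dist}(y^{k+1},\Lambda_{P_k})\le\ell_k+K\rho_k,
$$

so $\sum_kt_k^2<\infty$. This proves (iii).

If $P_k=P_{k-1}$, then $y^k\in N_{P_k}(\bar c)$. Hoffman's lemma yields

$$
t_k\le K\|\nabla_w\mathcal L(\bar w,y^k)\|\le K(\rho_k+\|e^k\|)\le K\rho_k.
$$

Suppose instead that $\Lambda_{\mathrm W}$ and $\Lambda_{\mathrm S}$ coincide near $\bar y$. A point of $\Lambda_{\mathrm W}$ nearest to $y^k$ lies within $2\delta$ of $\bar y$. If $\delta$ was chosen small enough, it belongs to $\Lambda_{\mathrm S}\subseteq\Lambda_{P_k}$. Then $t_k\le\tau\rho_k$ by (14). This proves (iv).

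**Part IV.** Let the run be infinite, and let $y^*$ be a cluster point of $\{y^k\}$. Then $\|y^*\|\le R$, and $y^*\in\Lambda_{\mathrm W}$ by (14). Take any $r>0$ so small that, for all $P\in\mathcal P$,

$$
\operatorname{dist}(y^*,\Lambda_P)\le2r\quad\text{implies}\quad y^*\in\Lambda_P.
$$

Let $K_2$ be the constant in Proposition 3.1(a). Choose $k_0$ such that $t_k\le r$ for all $k\ge k_0$ and

$$
\|y^{k_0}-y^*\|^2+K_2\sum_{k\ge k_0}\rho_k\le r^2.
$$

If $k\ge k_0$ and $\|y^k-y^*\|\le r$, then $y^*\in\Lambda_{P_k}$. Proposition 3.1(a) then gives

$$
\|y^{k+1}-y^*\|^2\le\|y^k-y^*\|^2+K_2\rho_k.
$$

By induction, $\|y^k-y^*\|\le r$ for all $k\ge k_0$. Since $r$ can be arbitrarily small, $y^k\to y^*$. ∎

**Remark 5.1 (The bound on the Hessian error).** For $f(w)=aw^2/2$ without constraints and $B^k=a-\bar\kappa$, the iteration is $w^{k+1}=-\frac{\bar\kappa}{a-\bar\kappa}w^k$. So neither the threshold $a/2$ nor the lower bound on $\alpha$ can be improved.

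For the comparison with [20], assume MPCC–LICQ and MPCC–SSOSC. If $\mathcal C=\{0\}$, then $a$ is arbitrary and we allow every $\bar\kappa$. Otherwise, let $a$ be the largest modulus. It is attained at a unit vector $x^*\in\mathcal C_P$ for some branch $P$. Since $x^*$ minimizes $x^\top Q(\bar y)x-a\|x\|^2$ on $\mathcal C_P$, it is a stationary point of

$$
\min_{x\in\mathcal C_P}\ \tfrac12x^\top Q(\bar y)x-a\,(x^*)^\top x.
$$

This problem is strictly convex by the SSOSC, so $x^*$ is its unique solution. Now perturb the objective of the branch NLP to $f(w)-r^\top w$. By Jittorntrum's theorem [14], the solution of this QP is the directional derivative of the branch minimizer at $r=0$ in the direction $ax^*$. Hence $\gamma\ge1/a$, and $1/(3\gamma)\le a/3$.

### 5.3 On the sharpness of the rate

For NLPs, stabilized SQP with exact Hessians converges quadratically under the SOSC [4]. The next example shows that this fails for QPCC subproblems, so the term $t_k$ in (17) cannot be removed.

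**Example 5.2.** Consider $f\equiv0$ with the constraints $w=0$ and $0\le w\perp w\ge0$, where $w\in\mathbb R$. Here $\mathcal L=(\lambda-\xi-\nu)w$ and $\mathcal C=\{0\}$. Theorem 5.1 applies with $\bar y=0$ and the exact Hessian $B^k=0$.

Let $w>0$ and $(\lambda,\xi,\nu)=(-\theta,0,-\theta)$ with $\theta>0$. Then $\sigma=\rho(z)=\sqrt2\,w$. Put $u_1=\xi^+-\xi$ and $u_2=\nu^+-\nu$. Conditions (9) give $\lambda^+-\lambda=u_1+u_2$ and $w^+=\sigma(u_1+u_2)$, and the complementarity constraint becomes

$$
0\le2u_1+u_2\perp u_1+2u_2\ge0.
$$

There are three cases.

- If the left member is positive, then $\xi^+=0$ and the right member vanishes. Hence $u_1=u_2=0$, a contradiction.
- If both members vanish, then $u_1=u_2=0$. Thus $\nu^+=-\theta<0$, and the point is not S-stationary.
- If the right member is positive, then $\nu^+=0$. Hence $u_2=\theta$ and $u_1=-\theta/2$.

The QPCC therefore has exactly one S-stationary point, namely

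$$
w^+=\theta w/\sqrt2,\qquad(\lambda^+,\xi^+,\nu^+)=(-\theta/2,-\theta/2,0).
$$

This is the initial configuration with $\theta$ halved and the roles of $\xi$ and $\nu$ exchanged. The branches alternate forever, and $\rho_{k+1}/\rho_k=2^{-k}\theta/\sqrt2$. Thus $\rho_k=2^{-k^2/2+O(k)}$. The convergence is superlinear, but it has no Q-order or R-order above one.

### 5.4 On the method without stabilization

If every branch has the same unique multiplier, the stabilization can be dropped. The argument is then close to that for piecewise SQP [17, 13], and Lemma 3.1 supplies the sharp contraction factor. For tight linear rates in regular NLPs, compare [18].

**Theorem 5.2 (Convergence of the basic method).** *In addition to the assumptions of Theorem 5.1, let $\Lambda_P=\{\bar y\}$ for every branch $P\in\mathcal P$. There are $\Delta,\varepsilon,K>0$ with the following property. Let $\|z^0-\bar z\|\le\varepsilon$, let (16) hold, and let each iterate be any $P_k$-step with $\sigma=0$ and $\|d^k\|\le\Delta$, on any branch $P_k$. Then*

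$$
\|w^{k+1}-\bar w\|\le\alpha\|w^k-\bar w\|,\qquad
\|z^{k+1}-\bar z\|\le K\big(\kappa^k+\|z^k-\bar z\|\big)\|w^k-\bar w\|.
$$

*Each QPCC has a local minimizer with $\|d\|<\Delta$. Under MPCC–LICQ, this minimizer is S-stationary, and the $P_k$ may be arbitrary pieces.*

*Proof.* Take $b$ and $\beta$ as in Part I above. Let $\Delta$ be small and let $z^k$ be near $\bar z$. Then $P_k\in\mathcal P$ and $y^{k+1}\in N_{P_k}(\bar c)$. Hoffman's lemma and (9) give

$$
\|y^{k+1}-\bar y\|\le K\|\nabla_w\mathcal L(\bar w,y^{k+1})\|\le K\big(\|e^k\|(1+\|y^{k+1}\|)+\|d^k\|\big).
$$

So $y^{k+1}$ is bounded, and Lemma 3.1 applies with $s=0$. It first gives $\|z^{k+1}-\bar z\|\le K\|e^k\|$. This implies $\chi\le\kappa^k+K\|z^k-\bar z\|$.

With this bound on $\chi$, Lemma 3.1 gives both asserted inequalities whenever $\|z^k-\bar z\|\le\delta$, for some fixed $\delta>0$. If $\varepsilon$ is small, this condition persists by induction, because $\|z^{k+1}-\bar z\|\le K\|e^k\|\le K\varepsilon$.

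For existence, fix a branch $P\in\mathcal P$. Its multiplier set is nonempty and bounded, so the Mangasarian–Fromovitz condition holds [7]. That is, the rows $\bar J_E$ are independent, and some $\bar d$ satisfies $\bar J_E\bar d=0$ and $(\bar c+\bar J\bar d)_j<0$ for all $j\notin E$. For each $\vartheta\in(0,1]$ and all $w$ close enough to $\bar w$, a correction of size $O(\|e\|)$ makes $\vartheta\bar d$ feasible for the QPCC.

Hence there are feasible steps whose norm and objective value tend to zero as $w\to\bar w$. By (13), feasible steps with $\|d\|=\Delta$ have objective value at least $b\Delta^2/4-K\|e\|$. So a minimizer over the ball lies in its interior.

Under MPCC–LICQ, $\Lambda_P=\{\bar y\}$ for every piece $P\in\mathcal P$, so the estimates hold for all pieces. Moreover, the gradients $\nabla c_j(w^k)$ with $\bar c_j=0$ remain independent. The QPCC multiplier is then the same on all branches, which is S-stationarity. ∎

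### 5.5 Local convergence to B-stationary points

If $\Lambda_{\mathrm S}=\emptyset$, a change of branch can change the multiplier, and thus the Hessian, by a fixed amount. Solving the QPCC more accurately does not remove this effect.

**Example 5.3.** Let $A_1=\operatorname{diag}(1,4)$, $A_2=\operatorname{diag}(4,1)$ and $\psi_i(x)=\frac12x^\top A_ix$. Consider

$$
\min_{x\in\mathbb R^2,\ u\in\mathbb R}\ u\quad\text{s.t.}\quad0\le\psi_1(x)-u\perp\psi_2(x)-u\ge0.
$$

The constraint says that $u=\min\{\psi_1(x),\psi_2(x)\}$, so the origin is the unique minimizer. Its multipliers satisfy $\xi+\nu=-1$, so it is not S-stationary. It is B-stationary, and the least-norm multipliers of the two branches are $(-1,0)$ and $(0,-1)$. Their Hessians on the critical cone $\{u=0\}$ are $A_1$ and $A_2$, which are positive definite.

Apply the basic method with the exact Hessian at $x=\epsilon(1,2)$, $u=0$ and $y=(-1,0)$. After elimination of $u$, the QPCC is

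$$
\min_d\ \min_{i=1,2}\ \psi_i(x)+x^\top A_id+\tfrac12d^\top A_1d.
$$

For fixed $i$, the minimizer is $d=-A_1^{-1}A_ix$. The optimal value is $0$ for $i=1$ and $-\frac92\epsilon^2$ for $i=2$. The global minimizer therefore gives $x^+=\frac32\epsilon(-2,1)$. Only the second linearized constraint is active there, so $y^+=(0,-1)$.

The problem is invariant under sign changes of the coordinates of $x$, and under exchanging these coordinates together with the two branches. The computation thus repeats, and $\|x^k\|=(3/2)^k\|x^0\|$ for every $\epsilon>0$.

To repair this, we let the QPCC select a branch and a multiplier, and then take one Newton-type step on that branch. Such a division of work is familiar from [16, 15] for MPCCs and from [19] for NLPs. To dispense with constraint qualifications, we center the stabilization of the QPCC at a fixed vector $y^\circ$, for example $y^\circ=0$.

**Corrected SQPCC.** Fix $y^\circ$, $\Delta>0$ and $0<b\le\beta$. Given $w^k$ and $\sigma_k>0$, proceed as follows.

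1. Choose a symmetric $B^k$ with $bI\preceq B^k\preceq\beta I$. For the QPCC (15) with data $(w^k,y^\circ,B^k,\sigma_k)$, take any branch $P_k$ and any $P_k$-step $(\tilde d,\tilde s,\tilde y)$ of length at most $\Delta$. Any S-stationary point of that length qualifies. Put $\tilde w=w^k+\tilde d$.
2. For the QP (8) with $P=P_k$ and data $(\tilde w,\tilde y,\nabla^2_{ww}\mathcal L(\tilde w,\tilde y),\sigma_k)$, take any $P_k$-step $(d,s,y^{k+1})$ of length at most $\Delta$.
3. Put $w^{k+1}=\tilde w+d$ and $\sigma_{k+1}=\rho_{P_k}(w^{k+1},y^{k+1})$. Stop if $\sigma_{k+1}=0$.

**Theorem 5.3 (Quadratic convergence to B-stationary points).** *Let $\bar w$ be B-stationary. For each branch $P\in\mathcal P$, suppose that the branch NLP satisfies the SOSC at the multiplier $\bar y^P=\Pi_{\Lambda_P}(y^\circ)$. Then there are $\Delta,\varepsilon,K>0$ with $K\varepsilon\le1/2$ such that the following holds whenever $\|w^0-\bar w\|\le\sigma_0\le\varepsilon$ and $\sigma_0>0$.*

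*In every iteration of corrected SQPCC, the QPCC has an S-stationary point and the QP has a local minimizer, each of length less than $\Delta$. Every run satisfies*

$$
\sigma_{k+1}\le K\sigma_k^2,\qquad
\|w^{k+1}-\bar w\|+\operatorname{dist}(y^{k+1},\Lambda_{P_k})\le K\sigma_{k+1}.
$$

*Thus the run either stops at $\bar w$, or $\sigma_k\to0$ Q-quadratically and $w^k\to\bar w$ R-quadratically.*

*Proof.* Let $\tau\ge1$ be a common constant in Corollary 2.1 for the finitely many pairs $(P,\bar y^P)$. Let $R$ exceed $\|y^\circ\|$ and all $\|\bar y^P\|+1$. We prove by induction that $\|w^k-\bar w\|\le\tau\sigma_k$ and $\sigma_k\le\varepsilon$. This holds for $k=0$. Assume it for $k$, and write $\sigma=\sigma_k$ and $P=P_k$.

**Part I (the QPCC step).** For small $\Delta$ and $\varepsilon$, only branches in $\mathcal P$ can occur, and Proposition 3.1 applies to each of them. Its part (d) gives an S-stationary point of length less than $\Delta$, as in the proof of Theorem 5.1. For any admissible step, part (a) bounds $\tilde y$, and part (b) gives

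$$
\|\tilde w-\bar w\|+\operatorname{dist}(\tilde y,\Lambda_P)\le\tau'\sigma. \tag{22}
$$

The constant $\tau'$ remains valid when $\Delta$ and $\varepsilon$ are reduced.

Since $\bar y^P$ is the point of $\Lambda_P$ nearest to $y^\circ$, (22) implies $\|\tilde y-y^\circ\|\ge\|\bar y^P-y^\circ\|-\tau'\sigma$. Part (a) with $\hat y=\bar y^P$ now yields

$$
\|\tilde y-\bar y^P\|^2\le\|y^\circ-\bar y^P\|^2-\|\tilde y-y^\circ\|^2+K\sigma\le K\sigma. \tag{23}
$$

**Part II (the QP step).** By (22), (23) and the SOSC, the matrix $\nabla^2_{ww}\mathcal L(\tilde w,\tilde y)$ lies in $\mathcal M_P(b',\beta')$ for fixed $b',\beta'>0$, once $\varepsilon$ is small. Apply Proposition 3.1 with the constants $(b',\beta',R,\tau')$, reducing $\Delta$ and then $\varepsilon$ if necessary.

Part (d) gives the local minimizer. By (22), we have $t\le\tau'\sigma$ and $\chi_0\le K\sigma$. Part (c) then gives $\|y^{k+1}-\tilde y\|\le K\sigma$, and part (b) gives

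$$
\|w^{k+1}-\bar w\|+\operatorname{dist}(y^{k+1},\Lambda_P)\le K\sigma^2.
$$

By (7), $\sigma_{k+1}\le K\sigma^2$, which is at most $\sigma/2$ for small $\varepsilon$. By (23), the point $(w^{k+1},y^{k+1})$ lies within $K\sqrt\sigma$ of $(\bar w,\bar y^P)$. Corollary 2.1 therefore gives

$$
\|w^{k+1}-\bar w\|+\operatorname{dist}(y^{k+1},\Lambda_P)\le\tau\sigma_{k+1}.
$$

This completes the induction. ∎

The second-order assumption holds for every $y^\circ$ if each branch satisfies the SOSC at all of its multipliers. It holds in Example 5.3 with $y^\circ=0$. It also holds under the assumptions of Theorem 5.1 when $y^\circ$ is near $\bar y$, because $\|\bar y^P-\bar y\|\le\|y^\circ-\bar y\|$. The corrected method therefore restores the quadratic rate in Example 5.2 as well.

## 6 Conclusions and future work

Local convergence of SQPCC needs no constraint qualification once the subproblem is stabilized. At an S-stationary point, the common multiplier of the branches keeps the dual iterates near the solution and makes their increments square summable. This gives superlinear convergence for arbitrary branch choices, and in general no higher order. At B-stationary points without a common multiplier the basic method can be repelled, and one further QP per iteration yields quadratic convergence.

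Several questions remain. All results are local and restrict the steps to a fixed radius, so a practical method needs a globalization that eventually accepts these steps. Theorem 5.3 requires the SOSC at one specified multiplier per branch. It does not cover second-order conditions in which the multiplier depends on the critical direction. Finally, we do not know whether a single QPCC per iteration can give superlinear convergence to general B-stationary points.
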